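# A ONE-VARIABLE PROOF OF ZEIDAN'S SUFFICIENT CONDITIONS FOR THE GENERALIZED PROBLEM OF BOLZA

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Zeidan proved that a solution of the Hamiltonian equations which satisfies the Weierstrass condition and a strict Riccati inequality gives a strong local minimum in the generalized problem of Bolza. Her theorem assumes a measurable Lagrangian, and a Hamiltonian which near the solution is integrably bounded and has a locally Lipschitz gradient with upper semicontinuous generalized Jacobian. We prove it, under the original hypotheses, from one Taylor inequality for a function of one real variable. The proof uses no canonical transformation, no verification theorem and no calculus of generalized Jacobians. For fixed endpoints we also show that, if the gradient has an integrable Lipschitz constant, the semicontinuity can be dropped and the Riccati inequality need only hold nonstrictly and almost everywhere.

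*Key words and phrases.* Generalized problem of Bolza, strong local minimum, Hamiltonian, Riccati inequality.

**1. Introduction.** With fixed endpoints, the generalized problem of Bolza is

$$\text{(P)}\qquad \text{minimize } J(x)=\int_a^b L(t,x(t),\dot x(t))\,dt\quad\text{subject to } x(a)=A,\ x(b)=B.$$

Here $x:[a,b]\to\mathbf R^n$ is absolutely continuous, and $L$ may equal $+\infty$. The associated Hamiltonian is

$$H(t,x,p)=\sup\{\langle p,v\rangle-L(t,x,v):v\in\mathbf R^n\}.\tag{1.1}$$

For convex problems, in which $H$ is concave in $x$, the Hamiltonian equations are sufficient for optimality (Rockafellar [6]). Zeidan [7, Theorem 1] showed that, for strong local optimality, concavity can be replaced by a Riccati inequality for a symmetric matrix function $Q$ along the given solution $(\hat x,\hat p)$. The precise hypotheses are recalled in §2. Her proof constructs a nonlinear canonical transformation, computes the Hessian of the new Hamiltonian, and carries optimality back through two auxiliary problems.

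The simplest earlier proof known to me is the Hamilton–Jacobi proof, also due to Zeidan [8]. See also Clarke [2, §4.3], and [5, 9] for related results in control. That method has three stages.

1. A verification theorem reduces optimality to a Hamilton–Jacobi inequality for a function $W(t,x)$.
2. The choice $W=\langle\hat p,x-\hat x\rangle-\frac12\langle x-\hat x,Q(x-\hat x)\rangle$ turns this into a first order criterion.
3. The criterion is deduced from the Riccati inequality. Since $H$ is not $C^2$, this calls on nonsmooth calculus: a chain rule and a concavity test such as [7, Proposition 3], or else the generalized Taylor formula of [4].

In §3 one expansion takes the place of all three stages. At a fixed time, we evaluate $\langle p,\dot x\rangle-H$ along the segment from $(\hat x,\hat p)$ to $(x,\hat p-Q(x-\hat x))$. This gives a real function $f$ on $[0,1]$, and $f(1)\le L(t,x,\dot x)$ by (1.1). The Weierstrass condition identifies $f(0)$, the Hamiltonian equations identify $f'(0)$, and the Riccati inequality bounds $f''$ from below. Apart from compactness and one-variable calculus, only the theorems of Rademacher and Fubini are used.

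The simplification consists in removing the intermediate theorems and the nonsmooth calculus; the ingredients which remain are known. The momentum $\hat p-Q(x-\hat x)$ is $W_x$, and the inequality finally integrated is the one which the Hamilton–Jacobi method also reaches. Adding the derivative of a quadratic form is Legendre's device (see [3, §1]). Translating a segment to avoid a null set is the standard argument behind the nonsmooth mean value theorem [2, §2.6]. My comparison with [2, 8] rests on the abstract of [8] and on the method as I remember it, not on a collation of their texts.

In §4 we read off Zeidan's theorem for general boundary conditions. In §5, which is not needed for either of her theorems, we weaken the hypotheses for (P).

**2. The problem and the main theorem.** An *arc* is an absolutely continuous function from $[a,b]$ to $\mathbf R^n$. It is *admissible* if it meets the boundary conditions of (P). Fix arcs $\hat x,\hat p$, write $z=(x,p)$ and $\hat z=(\hat x,\hat p)$, and put

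$$N(\epsilon,\delta)=\{(t,x,p):t\in[a,b],\ |x-\hat x(t)|<\epsilon,\ |p-\hat p(t)|<\delta\}.$$

The Lagrangian is a function $L:N(\epsilon,\infty)\to\mathbf R\cup\{+\infty\}$.

DEFINITION. An admissible arc $\hat x$ is a *strong local minimum* for (P) if $J(x)\ge J(\hat x)$ for all admissible arcs $x$ in some uniform neighborhood of $\hat x$.

DEFINITION. If the gradient $H_z(t,\cdot)$ is locally Lipschitz, its *generalized Jacobian* $\partial_zH_z(t,z)$ is the convex hull of the limits of ordinary Jacobians $D_zH_z(t,z_i)$ along sequences $z_i\to z$. It is a compact set, and it contains $D_zH_z(t,z)$ whenever the latter exists.

The hypotheses of [7] are that, for some $\epsilon,\delta>0$:

(H₁) $L$ is $\mathcal L\times\mathcal B$ measurable (Lebesgue sets in $t$, Borel sets in $(x,v)$), and $|H(t,z)|\le\rho(t)$ on $N(\epsilon,\delta)$ for some integrable $\rho$.

(H₂) On $N(\epsilon,\delta)$, each $H(t,\cdot)$ is $C^1$ with locally Lipschitz gradient, $H_z$ is continuous in $t$, and $\partial_zH_z$ is upper semicontinuous in $(t,z)$.

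Upper semicontinuity means that an open set containing $\partial_zH_z(t_0,z_0)$ also contains $\partial_zH_z(t,z)$ for all $(t,z)$ near $(t_0,z_0)$.

For a symmetric $n\times n$ matrix function $Q$ and a $2n\times2n$ matrix $M$ with $n\times n$ blocks $M_{ij}$, let

$$R(t,M)=\dot Q(t)-Q(t)M_{22}Q(t)+Q(t)M_{21}+M_{12}Q(t)-M_{11}.$$

Multiplying out gives

$$\langle y,R(t,M)y\rangle=\langle y,\dot Q(t)y\rangle-\langle w,Mw\rangle\qquad\text{for } w=(y,-Q(t)y).\tag{2.1}$$

Matrix inequalities refer to quadratic forms, and $|Q|$ is the operator norm.

**THEOREM 1** (Zeidan). *Let $\hat x,\hat p$ be arcs with $\hat x$ admissible. Suppose that* (H₁) *and* (H₂) *hold, and that*

(a) *for almost every $t$ and every $v\in\mathbf R^n$,*

$$L(t,\hat x(t),\dot{\hat x}(t)+v)\ge L(t,\hat x(t),\dot{\hat x}(t))+\langle\hat p(t),v\rangle;$$

(b) *$H_z(t,\hat z(t))=(-\dot{\hat p}(t),\dot{\hat x}(t))$ on $[a,b]$;*

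(c) *there is a symmetric $C^1$ matrix function $Q$ such that $R(t,M)>0$ for all $t\in[a,b]$ and all $M\in\partial_zH_z(t,\hat z(t))$.*

*Then $\hat x$ is a strong local minimum for* (P).

**3. Proof of Theorem 1.** The condition $R(t,M)>0$ is open in $(t,M)$, and $\partial_zH_z$ is upper semicontinuous with compact values. Hence

$$G=\{(t,z)\in N(\epsilon,\delta):R(t,M)>0\text{ for all }M\in\partial_zH_z(t,z)\}$$

is open in $[a,b]\times\mathbf R^{2n}$. By (c) it contains the compact graph of $\hat z$. So there is $r>0$ such that $(t,z)\in G$ whenever $|z-\hat z(t)|<r$.

Let $x$ be any arc with $|x-\hat x|<r/(1+\max|Q|)$ on $[a,b]$, and put

$$y=x-\hat x,\qquad q=-Qy,\qquad w=(y,q).$$

Then $|w|<r$. Fix a time $t$ at which the arcs are differentiable and (a), (b) hold. For $u\in\mathbf R^{2n}$ with $|u|<r-|w|$, define

$$f_u(s)=\langle\hat p+sq,\ \dot{\hat x}+s\dot y\rangle-H(t,\hat z+u+sw),\qquad 0\le s\le1.$$

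The shift $u$ serves only to avoid the points where $H_z(t,\cdot)$ is not differentiable. By Rademacher's theorem these lie in a Borel null set. Hence, by Fubini's theorem, for almost every $u$ the matrix $M=D_zH_z(t,\hat z+u+sw)$ exists for almost every $s$. For such $u$ and $s$, the choice of $r$ and (2.1) give

$$f_u''(s)=2\langle q,\dot y\rangle-\langle w,Mw\rangle\ \ge\ 2\langle q,\dot y\rangle-\langle y,\dot Qy\rangle=\frac d{dt}\langle q,y\rangle.$$

Since $f_u'$ is Lipschitz, two integrations in $s$ yield

$$f_u(1)\ge f_u(0)+f_u'(0)+\frac12\frac d{dt}\langle q,y\rangle.\tag{3.1}$$

Both sides are continuous in $u$, so (3.1) holds for $u=0$ as well. Now

$$\begin{aligned}
f_0(1)&\le L(t,x,\dot x)&&\text{by (1.1)},\\
f_0(0)&=L(t,\hat x,\dot{\hat x})&&\text{by (1.1) and (a)},\\
f_0'(0)&=\langle\hat p,\dot y\rangle+\langle q,\dot{\hat x}\rangle-\langle H_z(t,\hat z),w\rangle=\frac d{dt}\langle\hat p,y\rangle&&\text{by (b)}.
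\end{aligned}$$

Therefore, for almost every $t$,

$$L(t,x,\dot x)\ge L(t,\hat x,\dot{\hat x})+\frac d{dt}\big\langle\hat p+\tfrac12q,\ y\big\rangle.\tag{3.2}$$

By (H₁), both terms in $L$ are measurable in $t$, and $|L(t,\hat x,\dot{\hat x})|=|f_0(0)|\le|\hat p||\dot{\hat x}|+\rho$. The function $\langle\hat p+\frac12q,y\rangle$ is absolutely continuous. Thus the right side of (3.2) is integrable, $J(\hat x)$ is finite, $J(x)$ is defined in $\mathbf R\cup\{+\infty\}$, and

$$J(x)\ge J(\hat x)+\Big[\langle\hat p,y\rangle-\tfrac12\langle y,Qy\rangle\Big]_a^b.\tag{3.3}$$

If $x$ is admissible, then $y(a)=y(b)=0$, and so $J(x)\ge J(\hat x)$. Q.E.D.

**4. General boundary conditions.** Given $l:\mathbf R^n\times\mathbf R^n\to\mathbf R\cup\{+\infty\}$, let

$$J_1(x)=l(x(a),x(b))+J(x).$$

No boundary condition was used in deriving (3.3), so that inequality also gives [7, Theorem 2].

**THEOREM 2** (Zeidan). *Let $\hat x,\hat p$ be arcs with $l(\hat x(a),\hat x(b))$ finite. Suppose that* (H₁), (H₂), (a), (b), (c) *hold, and that*

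(d) *whenever $|c|<\epsilon$ and $|d|<\epsilon$,*

$$l(\hat x(a)+c,\hat x(b)+d)-l(\hat x(a),\hat x(b))\ge\langle\hat p(a),c\rangle-\langle\hat p(b),d\rangle+\tfrac12\langle d,Q(b)d\rangle-\tfrac12\langle c,Q(a)c\rangle.$$

*Then $J_1(x)\ge J_1(\hat x)$ for all arcs $x$ in a uniform neighborhood of $\hat x$.*

PROOF. Add (d), with $c=y(a)$ and $d=y(b)$, to (3.3). Q.E.D.

REMARK. The closing remark of [7] allows $Q$ to be merely Lipschitz, with (c) required for every element of the generalized Jacobian $\partial Q(t)$ in place of $\dot Q(t)$. Theorems 1 and 2 follow in this form on making the same replacement in the definition of $G$. Indeed, $\partial Q$ is upper semicontinuous with compact values, so $G$ is still open, and $\dot Q(t)\in\partial Q(t)$ almost everywhere.

**5. The Riccati inequality almost everywhere.** In §3, upper semicontinuity and the strictness in (c) served only to provide a radius $r$ independent of $t$. For fixed endpoints, a small correction of $Q$ can do the same work. We replace (H₂) by:

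(H₃) There are $0<r\le\min(\epsilon,\delta)$ and an integrable $k\ge0$ such that, for almost every $t$, the function $H(t,\cdot)$ is $C^1$ on the ball $|z-\hat z(t)|<r$ and its gradient has Lipschitz constant $k(t)$ there.

Perturbing a solution of a Riccati equation is a familiar step in the smooth case; see [7, Proposition 1]. Sufficiency under weak regularity is also the subject of [10], and I make no claim of priority for the following statement.

**THEOREM 3.** *Let $\hat x,\hat p$ be arcs with $\hat x$ admissible. Suppose that* (H₁), (H₃) *and* (a) *hold, that* (b) *holds almost everywhere, and that*

(c′) *there is a symmetric, absolutely continuous matrix function $Q$ such that, for almost every $t$, $R(t,M)\ge0$ for all $M\in\partial_zH_z(t,\hat z(t))$.*

*Then $\hat x$ is a strong local minimum for* (P).

PROOF. We disregard the null set of times at which some hypothesis fails. Put

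$$E(t,w)=H(t,\hat z+w)-H(t,\hat z)-\langle H_z(t,\hat z),w\rangle,\qquad |w|<r.$$

In the notation of §3, $f_0(1)-f_0(0)-f_0'(0)=\langle q,\dot y\rangle-E(t,w)$. So (3.1) with $u=0$ is equivalent to

$$2E(t,(y,-Qy))\le\langle y,\dot Qy\rangle.\tag{5.1}$$

(This is essentially the first order criterion of [8].) The passage from there to (3.3) is valid under the present hypotheses. It therefore suffices to find $\eta>0$ and an absolutely continuous scalar function $\lambda$ such that $Q+\lambda I$ satisfies (5.1) for almost every $t$ and all $|y|<\eta$.

Let $C=2+\max|Q|$ and $0<\eta<r/C$. For $|y|<\eta$ and $0\le\lambda\le1$, the vector $w_\lambda=(y,-Qy-\lambda y)$ has length at most $C|y|<r$. By (H₃), $|E_w(t,w)|\le k(t)|w|$. Hence

$$2E(t,w_0)\le C^2k|y|^2,\qquad E(t,w_\lambda)\le E(t,w_0)+Ck\lambda|y|^2.\tag{5.2}$$

Define

$$\omega_\eta(t)=\max\Big\{0,\ \sup_{0<|y|<\eta}\frac{2E(t,w_0)-\langle y,\dot Qy\rangle}{|y|^2}\Big\}.$$

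By (5.2), $0\le\omega_\eta\le C^2k+|\dot Q|$. By (1.1), (a) and (b), $\omega_\eta$ is the supremum over $(y,v)$ of an $\mathcal L\times\mathcal B$ measurable function. It is therefore measurable, because the projection on $[a,b]$ of a set in $\mathcal L\times\mathcal B$ is Lebesgue measurable [1, Theorem III.23].

We claim that $\omega_\eta(t)\to0$ as $\eta\to0$. Fix $t$ and $\theta>0$. The Jacobians $D_zH_z(t,z)$ are bounded by $k(t)$, and their cluster points as $z\to\hat z(t)$ lie in $\partial_zH_z(t,\hat z(t))$. So (c′) gives $R(t,D_zH_z(t,z))\ge-\theta I$ at every point of differentiability in some ball about $\hat z(t)$. Let $y$ be so small that $\hat z+w_0$ lies inside this ball. As in §3, for almost every small $u$, the function $s\mapsto H(t,\hat z+u+sw_0)$ has second derivative at most $\langle y,\dot Qy\rangle+\theta|y|^2$ almost everywhere on $[0,1]$. Integrating twice and letting $u\to0$ gives the same bound for $2E(t,w_0)$. Thus $\omega_\eta(t)\le\theta$ for small $\eta$, which proves the claim.

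By dominated convergence we may fix $\eta$ so that

$$\exp\Big(2C\int_a^bk\,dt\Big)\int_a^b\omega_\eta\,dt\le1.$$

The solution of the linear equation

$$\dot\lambda=2Ck\lambda+\omega_\eta,\qquad\lambda(a)=0,$$

then satisfies $0\le\lambda\le1$ on $[a,b]$. By (5.2), for almost every $t$ and all $|y|<\eta$,

$$2E(t,w_{\lambda(t)})\le\langle y,\dot Qy\rangle+(\omega_\eta+2Ck\lambda)|y|^2=\langle y,(\dot Q+\dot\lambda I)y\rangle.$$

This is (5.1) for $Q+\lambda I$. Q.E.D.
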